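\documentclass{article}
\usepackage[totalwidth=13.0cm,totalheight=20.0cm]{geometry}
\usepackage{latexsym,amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{krule}{Reduction Rule}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\MLT}{\textsc{Max Lin-2 AA}}
\newcommand{\yes}{\textsc{yes}}

\begin{document}

\title{Max Lin-2 above the Fractional Cover Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
An instance of Max Lin-2 consists of $m$ linear equations over $\F$ in $n$ variables, with positive integral weights. The excess of an assignment is the weight it satisfies minus the weight it falsifies. Crowston, Gutin and Jones (Inform. Process. Lett. 110, 2010) proved that deciding whether excess $k$ is attainable is fixed-parameter tractable in $k$ for reduced systems whose equations have $o(n)$ variables. Crowston et al. (FSTTCS 2011) removed this restriction, with running time $2^{O(k\log k)}(nm)^{O(1)}$.

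We obtain a running time of the same form with a smaller parameter. Suppose that the system is irreducible by the two standard reduction rules, and let $\nu$ be the fractional edge cover number of the hypergraph formed by its left-hand sides. Excess $\nu$ is always attainable. We give a deterministic algorithm that decides whether excess $\nu+\ell$ is attainable in time $2^{O(\ell\log\ell)}(nm)^{O(1)}$, for equations of any length. If no equation has more than $r$ variables, then $\nu\ge n/r$. Hence the problem is also fixed-parameter tractable above the tight bound $n/r$, even when $r$ is unbounded and is not a parameter.
\end{abstract}

\section{Introduction}

An instance of a \emph{parameterized problem} is a string $x$ together with an integer $k$, the \emph{parameter}. The problem is \emph{fixed-parameter tractable} if some algorithm solves it in time $f(k)|x|^{O(1)}$ with $f$ computable. Such an algorithm is useful only when the parameter is small. If every instance has a solution of some large value, it is therefore natural to take as the parameter the amount by which this value is to be exceeded. The larger the guaranteed value, the stronger the tractability result.

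Max Cut is a good example. A graph with $m$ edges has a cut of size at least $m/2$, and Mahajan and Raman \cite{MR} proved fixed-parameter tractability above this value. However, a connected graph with $n$ vertices has a cut of size at least $m/2+(n-1)/4$, the Edwards--Erd\H{o}s bound. So on connected graphs the question above $m/2$ is nontrivial only when the parameter is at least linear in $n$. Crowston, Jones and Mnich \cite{CJM} proved tractability above the larger bound. Their theorem has been extended to signed graphs \cite{CGJM} and to multigraphs \cite{LPW}.

Max Lin-2 generalizes Max Cut, and Mahajan et al. \cite{MRS} asked for its complexity above the average. Gutin et al. \cite{GKSY} settled three special cases, including that of equations with at most $r=O(1)$ variables. Crowston, Gutin and Jones \cite[Theorem 1]{CGJ} allowed $r=o(n)$, and further cases were treated in \cite{CGJKR}. Crowston et al. \cite{CFG} then answered the question in full. They also showed that an irreducible system always has an assignment of excess at least $n/r$, a tight bound that generalizes the Edwards--Erd\H{o}s bound. Thus their parameter, too, is at least $n/r$ in every nontrivial instance.

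In this paper we prove that Max Lin-2 is fixed-parameter tractable above the fractional edge cover number $\nu$ of an irreducible system (Theorem \ref{thm:main}). This bound is never smaller than $n/r$, and it can be larger by an arbitrarily large factor. Neither the lengths nor the integral weights of the equations are restricted. The dependence on the new parameter has the same form as the dependence on the old one in \cite{CFG}, although our polynomial factor has a large constant degree. We know of no published algorithm for Max Lin-2 above $\nu$, or above $n/r$ outside the graph case.

Section \ref{sec:bound} introduces the bound. Section \ref{sec:covers} finds about $\nu$ nearly disjoint equations and shows that if there is a solution, then some solution falsifies few of them. Section \ref{sec:alg} locates these few by a bounded search, and Section \ref{sec:csp} applies the result to Boolean constraint satisfaction.

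\section{Max Lin-2 and the Fractional Cover Bound}\label{sec:bound}

We use the normalization of \cite{CGJ}.

\begin{center}
\fbox{~\begin{minipage}{11cm}
\textsc{Max Lin-2 above the Average} (\MLT)

\smallskip
\emph{Instance:} An integer $k\ge0$ and a system $S$ of $m$ equations $\sum_{y\in\al}z_y=b$ over $\F$, where $\emptyset\ne\al\subseteq[n]$, each with a positive integral weight.

\smallskip
\emph{Question:} Does some assignment have \emph{excess} at least $k$, the excess being the satisfied weight minus the falsified weight?
\end{minipage}~}
\end{center}

If $W$ is the total weight, the question is whether weight $(W+k)/2$ can be satisfied. We identify subsets of $[n]$ with vectors of $\F^n$, and write $e_y$ for the vector $\{y\}$. The following rules are from \cite{GKSY}.

\begin{krule}
Choose a basis among the columns of the coefficient matrix and delete the variables of all other columns.
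\end{krule}

\begin{krule}
Merge two equations with the same left-hand side. If they agree, add their weights. Otherwise keep the heavier one with the difference of the weights, or neither if the weights are equal.
\end{krule}

The rules preserve the maximum excess and lengthen no equation. In polynomial time they produce an \emph{irreducible} system, that is, one whose left-hand sides are distinct and span $\F^n$. We will use the next result as a subroutine. It is stated in \cite{CFG} for even thresholds of the excess, and the general case follows by doubling all weights.

\begin{theorem}[{\cite[Corollary 1]{CFG}}]\label{thm:old}
{\MLT} can be solved in time $2^{O(k\log k)}(nm)^{O(1)}$.
\end{theorem}

Let $S$ be irreducible. Give each variable $y$ a \emph{mass} $p_y\ge0$, and put $p(\al)=\sum_{y\in\al}p_y$. Define
\[
\nu(S)=\max\{p([n]):\ p(\al)\le1\mbox{ for every left-hand side }\al\mbox{ of }S\}.
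\]
By linear programming duality, $\nu=\nu(S)$ is the fractional edge cover number of the hypergraph of left-hand sides. We fix an optimal $p$, which can be found in polynomial time.

Let $\chi_\ga(z)=(-1)^{\ga\cdot z}$. A function $G=\sum_\ga a_\ga\chi_\ga$ is \emph{integral} if all $a_\ga$ are integers. Its mean is $a_0$, and its \emph{support vectors} are the $\ga\ne0$ with $a_\ga\ne0$. Integrality is preserved by products, by affine substitutions and by restriction to an affine subspace. Deleting all terms outside a subspace $H$ amounts to averaging $G$ over translations by $H^\perp$, so it cannot lower the minimum. We write $G_-=\max(-G,0)$.

The first lemma is a form of the marking argument of \cite{HV,CGJ,CFG}.

\begin{lemma}\label{lem:descent}
Suppose that an integral function $G$ has mean $\mu\ge0$ and takes a negative value. Then $G$ has mean at most $-1$ on some affine subspace of codimension at most $\mu+1$. In particular, $G_-$ has mean at least $2^{-\mu-1}$.
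\end{lemma}
\begin{proof}
Let $G(z)<0$. While the mean is nonnegative, some nonconstant term is negative at $z$. Restrict $G$ to the hyperplane on which this term is negative. This keeps $z$ and lowers the mean by a positive integer.
\end{proof}

The second lemma is the sum-free set argument of \cite{CGJKR} and \cite[Lemma 4]{CFG}.

\begin{lemma}\label{lem:sumfree}
Let $G$ be integral with mean $\mu$, and let $\beta$ lie in the span of its support vectors. In polynomial time we can write $\beta$ as a sum of $t$ linearly independent support vectors, for some $t$ with $\min G\le\mu-t$.
\end{lemma}
\begin{proof}
Write $\beta$ as a sum of independent support vectors. While two or more summands add up to a support vector, replace them by that vector. At the end, the span of the $t$ summands contains no other support vector. Delete all terms outside this span. The $t$ remaining nonconstant terms can be made negative simultaneously.
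\end{proof}

Apply Lemma \ref{lem:sumfree} to minus the excess, with $\beta=[n]$. The summands cover all variables and each has mass at most 1, so $t\ge\nu$. Thus \emph{the maximum excess of an irreducible system is at least $\nu$}. For the masses $p_y=1/r$ this is the proof of the bound $n/r$ in \cite{CFG}.

The bound is tight, by the construction of \cite[Remark 3]{CFG} with unequal parts. Partition the variables into $t$ parts of any sizes. For every nonempty subset $\al$ of a part, take the equation $\sum_{y\in\al}z_y=1$ with weight 1. Both $\nu$ and the maximum excess equal $t$. If one part has size $r$ and the others are singletons, then $n/r$ is only $1+(t-1)/r$.

\section{Covers and Patterns}\label{sec:covers}

In this section and the next, $S$ is irreducible and $k\le\nu+\ell$ for an integer $\ell\ge2$. Put $K=k-1$, and let $g(z)$ be $K$ minus the excess of $z$. The answer is {\yes} if and only if $g$ takes a negative value. Write $g=K+\sum_\ga T_\ga$, where $T_\ga$ is the term with character $\chi_\ga$. The equation with left-hand side $\ga$ is falsified exactly when $T_\ga>0$. Unless stated otherwise, support vectors are those of $g$; they have mass at most 1.

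A \emph{cover} is a list $\al_1,\ldots,\al_t$ of support vectors with sum $[n]$ and with $t\le\min(K,n)$. By Lemma \ref{lem:sumfree}, we can find a cover or conclude that the answer is \yes. Every cover has $t\ge\nu>K-\ell$. We say that index $i$ is falsified when $T_{\al_i}>0$.

The \emph{block} $B_i$ is the set of variables that lie in $\al_i$ and in no other member of the cover. Put $\sigma_i=1-p(B_i)\ge0$. A variable outside the blocks lies in at least three members. If these variables have total mass $p'$, then $\nu+2p'\le t$, and so
\begin{equation}\label{eq:slack}
\sum_i\sigma_i=t-\nu+p'\le2\ell .
\end{equation}
An index $i$ is \emph{regular} if $\sigma_i\le0.01$ and the equation of $\al_i$ has weight 1.

Let $i\ne j$ be regular. A \emph{square on $ij$} is a coset $\ga+\langle\al_i,\al_j\rangle$ of four support vectors whose terms add up to
\[
T_\ga(1+T_{\al_i})(1+T_{\al_j}).
\]
This sum is the \emph{value} of the square. It equals $4T_\ga$ if $i$ and $j$ are both falsified, and 0 otherwise. If there is a square on $ij$, then $i$ and $j$ are \emph{adjacent}.

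Let $\ga$ be any vector of a square on $ij$. The vectors $\ga$ and $\ga+\al_i+\al_j$ are complementary on $B_i\cup B_j$. Moreover, $\ga$ splits each of the two blocks in two parts, and one vector of the square contains the heavier part of both. Since all four vectors have mass at most 1, it follows that
\begin{equation}\label{eq:square}
p(\ga\setminus(B_i\cup B_j))\le\sigma_i+\sigma_j\le0.02,\qquad
p(B_i\cap\ga),\ p(B_i\setminus\ga)\ge0.485 .
\end{equation}

A \emph{cherry} consists of a square on $ij$ and a square on $ih$, where $j\ne h$. Take vectors $\ga,\delta$ from the two squares and put $H=\langle\al_i,\al_j,\al_h,\ga,\delta\rangle$. The cherry is \emph{bad} if $3+\sum_{\beta\in H\setminus\{0\}}T_\beta$ takes a negative value. Bad cherries play the role of the induced three-vertex paths in \cite{CJM}.

\begin{lemma}\label{lem:clean}
Given a cover, in polynomial time we can conclude that the answer is {\yes}, or find a set $J^*$ of regular indices that carries no bad cherry and has $K-|J^*|\le1608\ell$.
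\end{lemma}
\begin{proof}
Let $J_1=\{i:\sigma_i\le0.01\}$. By (\ref{eq:slack}), $K-|J_1|\le201\ell$. A sum of two or more $\al_i$ with $i\in J_1$ has mass greater than 1. So these vectors are independent, and their span contains no other support vector. If their equations have total weight greater than $K$, the answer is \yes. Otherwise at most $201\ell$ of them have weight greater than 1, and the set $J_2$ of regular indices has $K-|J_2|\le402\ell$.

Choose a maximal family of bad cherries with disjoint index sets, and let $f$ be its size. Consider their spaces $H$, together with the spaces $\langle\al_i\rangle$ for the remaining $i\in J_2$. By (\ref{eq:square}), a nonzero vector of one of these spaces has mass at least $0.93$ in the blocks of that space, and at most $0.04$ in all other blocks together. A sum of $q\ge2$ nonzero vectors from different spaces therefore has mass at least $0.89q>1$. Hence the sum of the spaces is direct, and each support vector in it lies in one summand.

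Deleting the terms outside this sum gives $\min g\le K-|J_2|-f$. If $f>402\ell$, the answer is \yes. Otherwise, remove the $3f$ indices of the family from $J_2$.
\end{proof}

Fix $J\subseteq J^*$ and let $U=\langle\al_i:i\in J\rangle$. From now on, squares and adjacency are considered within $J$. The \emph{pattern} of an assignment is the set of indices of $J$ that it falsifies. The assignments with pattern $c$ form an affine space $A_c$, on which $g$ has mean $K-|J|+2|c|$. Flipping a variable of $B_i$ changes the status of $i$ and of no other index. The pattern $c$ is \emph{negative} if $g$ takes a negative value on $A_c$.

The next lemma is the key step. We will apply it to two different functions.

\begin{lemma}\label{lem:minimal}
There is an absolute integer constant $\kappa\ge2$ with the following property. Let $G$ be an integral function whose support vectors have mass at most $1$ in $\bigcup_{i\in J}B_i$. Let $c\subseteq J$ and $\mu\ge0$, and let $G$ have mean $\mu+2|c'|$ on $A_{c'}$ for all $c'\subseteq c$. If $G$ takes a negative value on $A_c$, but on no $A_{c'}$ with $c'\subsetneq c$, then $|c|\le\kappa(\mu+1)$.
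\end{lemma}
\begin{proof}
Put $q=\mu+2+\lceil\log_2(\mu+2|c|+1)\rceil$. We first find an affine subspace of $A_c$, of codimension at most $q$, on which $G$ has negative mean.

The union of the $A_{c'}$ with $c'\subseteq c$ is an affine space of size $2^{|c|}|A_c|$, and $G$ has mean $\mu+|c|$ on it. By Lemma \ref{lem:descent}, the sum of $G$ over some affine subspace of this union is at most $-2^{-\mu-1}|A_c|$. Intersecting this subspace with $A_c$ removes only nonnegative values. So the sum of $G$ over some affine subspace $V\subseteq A_c$ is $-a$, where $a\ge2^{-\mu-1}|A_c|$.

If $V$ has codimension greater than $q$ in $A_c$, enlarge it to a uniformly random affine subspace of codimension $q$. All points of $A_c\setminus V$ are included with the same probability, which is at most $2^{-q}$. The expected sum is thus at most
\[
-a+2^{-q}\bigl((\mu+2|c|)|A_c|+a\bigr)<0 ,
\]
and the required subspace exists.

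Average $G$ over all translations parallel to this subspace. The resulting function $G'$ satisfies all the hypotheses on $G$. Modulo $U$, its support vectors span a space of dimension at most $q$. Choose at most $q$ of them that span this space, and let $D$ be their union. Put
\[
R=\{i\in c:\ p(B_i\cap D)\le0.4\},\qquad\mbox{so that}\quad|c\setminus R|\le2.5q .
\]
For $i\in R$, the set $B_i\setminus D$ has mass at least $0.59$. A support vector of $G'$ contains all of this set or none of it, and so it meets at most one such set. Pick $y_i\in B_i\setminus D$. For $z\in A_{c\setminus R}$ and $R'\subseteq R$ we then have
\[
G'\Bigl(z+\sum_{i\in R'}e_{y_i}\Bigr)=G'(z)+2\sum_{i\in R'}Q_i(z),\qquad
Q_i(z)=\frac{G'(z+e_{y_i})-G'(z)}2 .
\]
Each $Q_i$ is integral and has mean 1 on $A_{c\setminus R}$. The left-hand side is nonnegative whenever $R'\ne R$, and is negative for $R'=R$ and some $z$. At this $z$ all $Q_i$ are negative. By Lemma \ref{lem:descent}, each $(Q_i)_-$ has mean at least $1/4$.

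If $R\ne\emptyset$, fix $i_0\in R$. For each $z$, take $R'=\{i\in R\setminus\{i_0\}:Q_i(z)<0\}$. This gives $2\sum_{i\ne i_0}(Q_i)_-(z)\le G'(z)$. Taking means, we get $(|R|-1)/2\le\mu+2|c\setminus R|$, which also holds if $R=\emptyset$. Hence $|c|\le1+2\mu+12.5q$. As $q=O(\mu+\log(|c|+2))$, the lemma follows.
\end{proof}

Apply Lemma \ref{lem:minimal} with $G=g$ and $J=J^*$ to an inclusion-minimal negative pattern. It shows that if the answer is \yes, then some $z$ with $g(z)<0$ falsifies at most
\begin{equation}\label{eq:q0}
q_0=\kappa(1608\ell+1)+1608\ell
\end{equation}
indices of the cover. Trying all sets of this size would take time $n^{O(\ell)}$. To do better, we study how the indices interact.

A \emph{class} is an element of $\F^n/U$. A nonzero class is \emph{visible at} $c$ if the sum of its terms is not identically zero on $A_c$. On $A_c$ these terms are proportional to one another, so their sum vanishes everywhere or nowhere. A class is \emph{visible within} $I$ if it is visible at some $c\subseteq I$. Let $Z_I$ be the span of the classes visible within $I$.

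\begin{lemma}\label{lem:class}
A square contains all support vectors of its class. A class visible within $I$ is visible at $\emptyset$, or is visible at $\{i\}$ for some $i\in I$, or is the class of a square on two indices of $I$.
\end{lemma}
\begin{proof}
On each block $B_i$ with $i\in J$, two vectors of one class are equal or complementary. Two support vectors cannot be complementary on three such blocks, since their total mass is at most 2.

Suppose that the support vectors of a class realize all four possible traces on $B_j\cup B_h$. Complementary traces have total mass at least $1.98$. So every support vector of the class has mass at least $0.98$ in these two blocks, and no two of them can differ on a third block. They therefore form one coset of $\langle\al_j,\al_h\rangle$. This proves the first statement.

Now let a class be visible within $I$, but at no subset of $I$ of size at most 1. Then two of its support vectors differ on some $B_h$ with $h\in I$. Divide its support vectors into two groups according to their trace on $B_h$. The class is invisible at $\emptyset$ and at $\{h\}$, so the terms of each group sum to zero on $A_\emptyset$. In particular, each group has at least two vectors.

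Take two vectors of the first group; they differ on some $B_j$ with $j\ne h$. If two vectors of the second group agreed on $B_j$, they would differ on a third block, and then two of these four vectors would differ on three blocks. So all four traces on $B_j\cup B_h$ occur. The terms of the class thus add up to $(T_\ga+T_{\ga+\al_h})(1+T_{\al_j})$ for some $\ga$. Visibility within $I$ gives $j\in I$, and invisibility at $\{j\}$ gives $T_{\ga+\al_h}=T_\ga T_{\al_h}$.
\end{proof}

Put
\[
\lambda=2q_0,\qquad s=2^{\kappa+1}\lambda,\qquad\tau=\frac1{10s},\qquad d=\frac{8\lambda^3}{\tau}.
\]
In Lemmas \ref{lem:touch}--\ref{lem:dense} we assume that
\begin{equation}\label{eq:standing}
K-|J|\le\lambda,\quad\mbox{and no pattern of size at most $\kappa$ is negative.}
\end{equation}

Let $I\subseteq J$ and $j\in J$. Two variables of $B_j$ are \emph{$I$-equivalent} if every vector whose class is in $Z_I$ contains both or neither. Let $L_j(I)$ be a part of largest mass in the resulting partition of $B_j$, and put $\omega_j(I)=p(B_j\setminus L_j(I))$. We say that $I$ \emph{touches} $j\in J\setminus I$ if $\omega_j(I)>\tau$.

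If $j\notin I$ is not touched by $I$, then $p(L_j(I))\ge0.89$. In that case no $I'\subseteq I$ touches $j$, and $L_j(I)\subseteq L_j(I')$. Note also that flipping two variables of $L_j(I)$ preserves both $A_I$ and the values of $g$ on it.

\begin{lemma}\label{lem:touch}
A set $I\subseteq J$ with $|I|\le\lambda$ touches at most $d$ indices.
\end{lemma}
\begin{proof}
For a class $x=\beta+U$, put $\|x\|_j=\min(p(B_j\cap\beta),p(B_j\setminus\beta))$. This is well defined and subadditive.

First let $|I|\le2$. On the affine space $\bigcup_{c\subseteq I}A_c$, the function $g$ is nonnegative and has mean at most $2\lambda$. By Lemma \ref{lem:sumfree} applied to this restriction, every $x\in Z_I$ is represented by a sum of at most $2\lambda$ support vectors. So $\sum_{j\in J}\|x\|_j\le2\lambda$.

On the other hand, $\|x\|_j\ge p(B_j\cap\beta)\,p(B_j\setminus\beta)/p(B_j)$. A uniformly random $x\in Z_I$ separates two inequivalent variables with probability $1/2$. Each variable of $B_j$ is inequivalent to variables of total mass at least $\omega_j(I)$. Hence the expectation of $\|x\|_j$ is at least $\omega_j(I)/4$, and $\sum_j\omega_j(I)\le8\lambda$.

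In general, Lemma \ref{lem:class} shows that $Z_I$ is the sum of the at most $\lambda^2$ spaces $Z_{I'}$ with $I'\subseteq I$ and $|I'|\le2$. The variables in $\bigcap_{I'}L_j(I')$ are therefore $I$-equivalent. Thus $\omega_j(I)\le\sum_{I'}\omega_j(I')$, and $\sum_j\omega_j(I)\le8\lambda^3$.
\end{proof}

Disjoint subsets $I_1,\ldots,I_f$ of $J$ are \emph{separated} if none of them touches an index of another. Suppose they are, and that $2\le f\le s$. Since $s\tau=0.1$, for each $i\in I_a$ there is a variable $y_i$ that lies in $L_i(I_b)$ for all $b\ne a$, and hence in $L_i(\emptyset)$. Given any such choice, put $E_a=\sum_{i\in I_a}e_{y_i}$.

\begin{lemma}\label{lem:add}
In this setting, let $z\in A_\emptyset$, $F\subseteq[f]$ and $z'=z+\sum_{a\in F}E_a$. Then
\[
g(z')-g(z)=\sum_{a\in F}\bigl(g(z+E_a)-g(z)\bigr)+C(z'),
\]
where $C$ is the total value of the squares whose indices lie in two different sets $I_a,I_b$ with $a,b\in F$.
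\end{lemma}
\begin{proof}
We check the identity class by class. A nonzero class that is not visible within $\bigcup_{a\in F}I_a$ contributes nothing. A square counted in $C$ has value 0 at $z$ and at every $z+E_a$. In the remaining classes, it suffices to show that each support vector $\ga$ meets at most one $E_a$. This is clear for the zero class. By Lemma \ref{lem:class}, any other remaining class $x$ lies in $Z_I$, where $I$ is one of the given sets.

Suppose that $\ga$ contains $y_i$ and $y_j$, where $i\in I_a$, $j\in I_b$ and $a\ne b$. We may assume that $I_b\ne I$. Then $\ga\supseteq L_j(I)$. No other support vector of $x$ contains $y_j$: it would contain $L_j(I)$ and differ from $\ga$ on another block, giving total mass at least $2\cdot0.89+0.99>2$. So flipping $y_j$ changes the sum of the terms of $x$. Hence $x$ is visible at $\emptyset$ or at $\{j\}$, and $x\in Z_{I_b}$. But then $\ga$ also contains $L_i(I_b)$, and $p(\ga)>1$, a contradiction.
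\end{proof}

\begin{lemma}\label{lem:cherry}
(a) All equations in the squares of a cherry have weight $1$.

(b) If distinct indices $j,h$ have a common neighbour and $\{j\},\{h\}$ are separated, then $j$ and $h$ are adjacent.

(c) Let $\ga$ belong to a square on $jh$, and let $\{u\},\{j,h\}$ be separated. At every assignment that falsifies $u,j,h$ and has $T_\ga=-1$, the squares on $uj$ and on $uh$ have total value $0$.
\end{lemma}
\begin{proof}
Consider a cherry with vectors $\ga$ on $ij$ and $\delta$ on $ih$. It is not bad. So on the affine space where $i,j,h$ are falsified,
\begin{equation}\label{eq:cherry}
6+4T_\ga+4T_\delta+\Theta\ge0,
\end{equation}
where $\Theta$ is the sum of the terms in $\ga+\delta+\langle\al_i,\al_j,\al_h\rangle$. On this space $\chi_\ga$ and $\chi_\delta$ are independent, and $\Theta$ is a multiple of their product. No coefficient of a nonnegative function exceeds its mean in absolute value. This gives (a).

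By (\ref{eq:cherry}), $\Theta\ne0$, so the class $x$ of $\ga+\delta$ contains a support vector. By (\ref{eq:square}), $\|x\|_j,\|x\|_h\ge0.465$. The support vectors of $x$ thus agree on all other blocks indexed by $J$, and so $x$ is visible within $\{j,h\}$. If $\{j\},\{h\}$ are separated, then $x$ lies in neither $Z_{\{j\}}$ nor $Z_{\{h\}}$. By Lemma \ref{lem:class}, it is the class of a square on $jh$. This gives (b).

In that case $\Theta=4T_\zeta$ for a vector $\zeta$ of the third square, and $T_\ga T_\delta T_\zeta$ is a constant $\pm1$ on our affine space. If it were $-1$, all three terms could equal $-1$, contrary to (\ref{eq:cherry}). So $T_\ga T_\delta T_\zeta=1$ there.

For (c), apply this to the cherries formed by $\ga$ and a square on $uj$ or $uh$. Adding the class of $\ga$ is a bijection between the squares on $uj$ and those on $uh$. At the given assignments, corresponding squares have opposite values.
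\end{proof}

\section{The Algorithm}\label{sec:alg}

Let $I\subseteq J$ contain no index touched by $\emptyset$. Choose $y_i\in L_i(\emptyset)$ for $i\in I$, put $E=\sum_{i\in I}e_{y_i}$, and define
\[
Q_I(z)=\frac{g(z+E)-g(z)}2\qquad(z\in A_\emptyset).
\]
This function is integral and has mean $|I|$. We call $I$ \emph{improving} if $|I|\le\kappa$ and $Q_I$ takes a negative value.

For every adjacent pair $jh$, fix a vector $\ga_{jh}$ of a square on $jh$. Suppose that $I=\{j,h\}$ is as above, and that $j,h$ are adjacent and have a common neighbour. By Lemma \ref{lem:cherry}(a), $T_{\ga_{jh}}=\pm1$. Put
\[
R_I(z)=Q_I(z)\bigl(1-T_{\ga_{jh}}(z+E)\bigr).
\]
Thus $R_I(z)=g(z+E)-g(z)$ if $T_{\ga_{jh}}(z+E)=-1$, and $R_I(z)=0$ otherwise. The class of $\ga_{jh}$ contributes $2T_{\ga_{jh}}(z+E)$ to $Q_I$, so $R_I$ is integral with mean $2-2=0$. We call $I$ \emph{uneven} if $R_I$ is not identically zero.

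A different choice of the $y_i$ only translates $Q_I$ and $R_I$. So neither definition depends on this choice.

\begin{lemma}\label{lem:packing}
The answer is {\yes} if there are $(2d+1)s$ disjoint improving sets with no adjacency between different sets. It is also {\yes} if there are $(2d+1)s$ disjoint uneven pairs.
\end{lemma}
\begin{proof}
Join two of the sets if one touches an index of the other. By Lemma \ref{lem:touch}, this graph has average degree at most $2d$. So some $s$ of the sets, say $I_1,\ldots,I_s$, are separated. Suppose that $g\ge0$, and let $z\in A_\emptyset$.

For improving sets, apply Lemma \ref{lem:add} with $F=\{a:Q_{I_a}(z)<0\}$. Here $C=0$, so $2\sum_a(Q_{I_a})_-(z)\le g(z)$. Taking means and using Lemma \ref{lem:descent}, we get $2^{-\kappa}s\le\lambda$, a contradiction.

For uneven pairs, take $F=\{a:R_{I_a}(z)<0\}$, and write $\ga_a$ for the fixed vector of $I_a$. It does not meet $E_b$ for $b\ne a$, since it would then contain a set $L_i(I_a)$ with $i\in I_b$, contrary to (\ref{eq:square}). So $T_{\ga_a}(z')=-1$ for all $a\in F$, and $C(z')=0$ by Lemma \ref{lem:cherry}(c). Hence $\sum_a(R_{I_a})_-(z)\le g(z)$. Each $R_{I_a}$ takes a negative value, so Lemma \ref{lem:descent} gives $s/2\le\lambda$, again a contradiction.
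\end{proof}

\begin{lemma}\label{lem:improving}
Every negative pattern contains an index touched by $\emptyset$, or contains an improving set.
\end{lemma}
\begin{proof}
Let $c$ be a negative pattern with no index touched by $\emptyset$, and choose $y_i\in L_i(\emptyset)$ for $i\in c$. Let $\pi$ be the affine map that flips $y_i$ for every falsified $i\in c$. Let $g_0$ be the part of $g$ in the zero class and in the classes visible at $\emptyset$, so that $g_0=g$ on $A_\emptyset$. Put $G=g-g_0\circ\pi$.

Composition with $\pi$ adds $\al_i$ to a support vector $\ga$ of $g_0$ whenever $y_i\in\ga$. In that case $\ga\supseteq L_i(\emptyset)$, so its mass in the blocks decreases. Thus the support vectors of $G$ have mass at most 1 in the blocks.

For $c'\subseteq c$, the function $G$ equals $2Q_{c'}\circ\pi$ on $A_{c'}$, and has mean $2|c'|$ there. It takes a negative value on $A_c$, because $c$ is negative and $\emptyset$ is not. Take an inclusion-minimal $c'\subseteq c$ such that $G$ takes a negative value on $A_{c'}$. Lemma \ref{lem:minimal} with $\mu=0$ gives $|c'|\le\kappa$. So $c'$ is improving.
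\end{proof}

These two lemmas yield a few indices and a few neighbourhoods, one of which meets any given negative pattern. A neighbourhood may be too large to branch on, as happens for Max Cut on a large clique. We deal with this case by changing the cover.

A \emph{state} is a cover together with a set $P$ of \emph{marked} indices. Its \emph{cost} is the least number of unmarked indices falsified by an assignment $z$ with $g(z)<0$; it is infinite if there is no such $z$. A \emph{successor} is a state with one more marked index and with a cover of the same length. To \emph{mark} $i$ is to form the successor with the same cover and with marked set $P\cup\{i\}$. For a given state we take $J=J^*\setminus P$.

\begin{lemma}\label{lem:dense}
Let $N\subseteq J$ be the set of neighbours of some $v\in J$. In time $(\ell nm)^{O(1)}$ we can conclude that the answer is {\yes}, or list $\ell^{O(1)}\log(2n)$ successors with the following property. Suppose that $g(x)<0$, and that the unmarked indices falsified by $x$ form a set $c\subseteq J$ with $|c|\le\lambda$ and $c\cap N\ne\emptyset$. Then some listed successor has cost less than $|c|$.
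\end{lemma}
\begin{proof}
Put $b=\lambda+d+2(2d+1)s$ and $\eta=1/(4b^2)$. If $|N|<3d/\eta$, mark each index of $N$ in turn. So assume that $|N|\ge3d/\eta$.

Choose a maximal family of disjoint uneven pairs in $N$, and let $Y$ be its union. By Lemma \ref{lem:packing}, we may assume that $|Y|\le2(2d+1)s$. Call $u\in J$ \emph{popular} if $\{j,h\}$ touches $u$ for more than $\eta|N|^2$ pairs $(j,h)\in N^2$. There are at most $d/\eta$ popular indices. We mark each in turn, and so may assume that $c$ contains none of them.

\smallskip\noindent\emph{Options.}
Identify $N$ with the integers modulo $|N|$. For $a\in N$, let $M_a$ be the matching formed by the adjacent pairs $\{u,u'\}\subseteq N$ with $u+u'=a$. A variable of $B_j$, $j\in N$, is \emph{free} if it lies in no $\ga_{uu'}$ with $\{u,u'\}\in M_a$ and $j\notin\{u,u'\}$. The index $j$ is \emph{spoiled} if the variables of $B_j$ that are not free have mass greater than $0.1$. By (\ref{eq:slack}) and (\ref{eq:square}), at most $20\ell$ indices are spoiled for each $a$.

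An \emph{option} is a pair $(a,h)\in N^2$. It gives the following successors.
\begin{itemize}
\item Mark, one at a time, each spoiled index and each $M_a$-partner of a spoiled index.
\item Let $M$ consist of the pairs of $M_a$ that contain neither $h$ nor a spoiled index. For every $\{u,u'\}\in M$, replace $\al_u,\al_{u'}$ by $\ga_{uu'}$ and $\ga_{uu'}+\al_u+\al_{u'}$. The result is again a cover. Take it with marked set $P\cup\{h\}$.
\end{itemize}

\noindent\emph{Selecting few options.}
For $i\in N$ and distinct $u,u'\in J$, consider the following events on a uniformly random option $(a,h)$, where $j=a-i$:
\begin{enumerate}
\item[(E1)] $u\in\{j,h\}$;
\item[(E2)] $u$ is not popular and $\{j,h\}$ touches $u$;
\item[(E3)] $j$ and $h$ are equal or not adjacent;
\item[(E4)] $\{u,u'\}\in M_a$;
\item[(E5)] $h$ is spoiled.
\end{enumerate}
For fixed $i$, the pair $(j,h)$ is uniform on $N^2$. By Lemmas \ref{lem:touch} and \ref{lem:cherry}(b), event (E3) has probability at most $(2d+1)/|N|$. It follows that every event has probability at most $\eta$.

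There are $\Lambda=O(n^2)$ events. We choose a sequence of $L=\lceil\eta^{-1}\log_2\Lambda\rceil$ options by the method of conditional expectations. Give each event the score $2^w$, where $w$ is the number of options chosen so far that belong to it. At each step, choose an option that minimizes the new total score. The total grows by a factor of at most $1+\eta$ per step. So at the end, each event contains at most $\log_2\Lambda+L\log_2(1+\eta)\le3\eta L$ members of the sequence. Since $3\eta b^2<1$, any $b^2$ events are avoided simultaneously by some chosen option. We list the successors of all chosen options.

\smallskip\noindent\emph{Lowering the cost.}
Fix $i\in c\cap N$. Let $D$ consist of $c$, $Y$ and the indices touched by $c$; then $|D|\le b$. For this $i$, some chosen option $(a,h)$ avoids (E1) for all $u\in D$, (E2) for all $u\in c$, (E3), (E4) for all $u,u'\in D$, and (E5). Let $j=a-i$.

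The sets $c$ and $\{j,h\}$ are disjoint and separated. By Lemma \ref{lem:cherry}(b), $\{i,j\}\in M_a$. If $i$ or $j$ is spoiled, then one listed successor marks $i$, and we are done. So let $\{i,j\}\in M$. We show that the successor with the changed cover has cost less than $|c|$. Below, blocks and patterns refer to the old cover.

For $\{u,u'\}\in M$ and $\ga=\ga_{uu'}$, the two new terms are
\begin{equation}\label{eq:new}
T_\ga\quad\mbox{and}\quad T_\ga T_{\al_u}T_{\al_{u'}}.
\end{equation}
If the pair meets $c$, then $x$ falsifies no more of its new equations than of its old ones. If the pair avoids $c$, then both new equations are satisfied unless $T_\ga(x)=1$. In that case, by (E4), one index of the pair, say $u$, is not in $D$. By (\ref{eq:square}), $L_u(c)$ contains a free variable in $\ga$ and a free variable outside $\ga$. Flip both. This makes $T_\ga=-1$. It changes neither $g(x)$, nor any term of the old cover, nor the new terms of any other pair. After doing this for all such pairs, $x$ falsifies no more new equations than old ones in any pair of $M$.

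It remains to save one equation in the pair $\{i,j\}$. Neither $j$ nor $h$ is spoiled or touched by $c$. By (\ref{eq:square}), we can choose a free $y_j\in L_j(c)$ with $T_{\ga_{ij}}(x+e_{y_j})=-1$. We can then choose a free $y_h\in L_h(c)$ such that $x'=x+e_{y_j}+e_{y_h}$ has $T_{\ga_{jh}}(x')=-1$. Since $y_h$ is free, $T_{\ga_{ij}}(x')=-1$ as well.

Apply Lemma \ref{lem:add} to $I_1=c$ and $I_2=\{j,h\}$, with these $y_j,y_h$, with any $y_u\in L_u(I_2)$ for $u\in c$, and with $z=x+E_1$. We obtain
\[
g(x')-g(x)=g(z+E_2)-g(z)+C(x').
\]
By Lemma \ref{lem:cherry}(c), $C(x')=0$. As in the proof of Lemma \ref{lem:packing}, $\ga_{jh}$ does not meet $E_1$. So $T_{\ga_{jh}}(z+E_2)=-1$, and the right-hand side equals $R_{I_2}(z)$. The pair $I_2$ avoids $Y$, so it is not uneven. Therefore $g(x')=g(x)<0$.

At $x'$ both old equations of $\{i,j\}$ are falsified. By (\ref{eq:new}), both new ones are satisfied. The only other member of the new cover affected by the last two flips is $\al_h$, and $h$ is now marked. So $x'$ falsifies at most $|c|-1$ unmarked indices of the new cover.
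\end{proof}

The following algorithm processes a state with $|P|\le q_0$. Whenever one of its subroutines concludes that the answer is \yes, it answers {\yes} and stops.

\begin{center}
\fbox{~\begin{minipage}{11cm}
\textsc{Algorithm $\cal B$}
\begin{enumerate}
\item Compute $J^*$ by Lemma \ref{lem:clean}, and put $J=J^*\setminus P$.
\item If a pattern of size at most $\kappa$ is negative, answer \yes.
\item Find a maximal family of disjoint improving sets with no adjacency between different sets. If it has at least $(2d+1)s$ members, answer \yes. Otherwise let $X$ be its union.
\item For each unmarked index $i$ that is outside $J$, is touched by $\emptyset$ or lies in $X$, list the successor that marks $i$.
\item For each $v\in X$, list the successors given by Lemma \ref{lem:dense}.
\end{enumerate}
\end{minipage}~}
\end{center}

\begin{theorem}\label{thm:main}
Let $S$ be an irreducible system, and let $k\le\nu(S)+\ell$ for an integer $\ell\ge2$. Then the instance $(S,k)$ of {\MLT} can be solved deterministically in time $2^{O(\ell\log\ell)}(nm)^{O(1)}$, where the implied constants are absolute.
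\end{theorem}
\begin{proof}
By Lemma \ref{lem:sumfree}, find a cover or answer \yes. Start from this cover with $P=\emptyset$, and apply $\cal B$ recursively to all listed states with $|P|\le q_0$. Answer \textsc{no} if no call answers \yes.

In every call, $K-|J|\le1608\ell+q_0\le\lambda$, so (\ref{eq:standing}) holds after Step 2. By the preceding lemmas, every answer {\yes} is correct.

Now suppose that we have a {\yes}-instance but no call answers \yes. By (\ref{eq:q0}), the initial state has cost at most $q_0$. Consider a processed state of cost at most $q_0$. Let $x$ attain this cost, and let $c$ be the set of unmarked indices that $x$ falsifies. If $c\not\subseteq J$, then Step 4 lists a successor of smaller cost. Otherwise $c$ is a negative pattern. By Lemma \ref{lem:improving} and the maximality in Step 3, $c$ contains an index touched by $\emptyset$, an index of $X$, or a neighbour of an index of $X$. So Step 4 or Step 5 lists a successor of smaller cost. Within depth $q_0$ we therefore reach a state of cost 0. There the pattern $\emptyset$ is negative and Step 2 answers \yes, a contradiction.

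Steps 2 and 3 examine $n^{O(\kappa)}$ sets. For each, they test whether an integral function of mean $O(\ell)$ with at most $m$ nonconstant terms takes a negative value. By Theorem \ref{thm:old}, this takes time $2^{O(\ell\log\ell)}(nm)^{O(1)}$. The rest of a call takes time $(\ell nm)^{O(1)}$, since the algorithm needs $Z_I$ only for $|I|\le2$. Each call lists $\ell^{O(1)}\log(2n)$ successors, and the depth is $O(\ell)$. The number of calls is thus $(\ell\log(2n))^{O(\ell)}\le2^{O(\ell\log\ell)}n$.
\end{proof}

As usual, our time bounds suppress the cost of arithmetic on the weights.

\begin{corollary}\label{cor:rank}
Let $S$ be irreducible, and let $r_y$ be the largest number of variables in an equation containing $z_y$. If $k\le\sum_y1/r_y+\ell$ with $\ell\ge2$, then $(S,k)$ can be solved in time $2^{O(\ell\log\ell)}(nm)^{O(1)}$. In particular, this holds if every equation has at most $r$ variables and $k\le n/r+\ell$, with no dependence of the time bound on $r$.
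\end{corollary}
\begin{proof}
The masses $p_y=1/r_y$ are feasible, so $\nu\ge\sum_y1/r_y\ge n/r$.
\end{proof}

After reduction, any instance satisfies the hypothesis of Theorem \ref{thm:main} with $\ell=\max(k,2)$. So the theorem contains both \cite[Theorem 1]{CGJ} and Theorem \ref{thm:old}. It also gives polynomial time when $k-\nu$ is bounded and $k$ is linear in $n$, where the earlier time bounds are exponential. For Max Cut, Corollary \ref{cor:rank} recovers tractability above the Edwards--Erd\H{o}s bound, although the algorithm of \cite{CJM} is faster in that case.

The bound $\nu$ cannot be replaced by $(1+\varepsilon)\nu$ for any fixed $\varepsilon>0$, unless P $=$ NP. To see this, take an irreducible instance arising from Max Cut. Add $M=\lceil k/\varepsilon\rceil$ new variables, each with an equation $z=0$ of weight 1, and raise the target to $k+M$. The new instance is equivalent and irreducible, and it satisfies $k+M\le(1+\varepsilon)M\le(1+\varepsilon)\nu$.

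\section{Boolean Constraint Satisfaction above the Fractional Cover Bound}\label{sec:csp}

Alon et al. \cite{AGKSY} and Crowston, Gutin and Jones \cite{CGJ} pass from constraints to equations by expanding the objective function as a polynomial. The same translation applies here.

Let $\Phi$ be a list of $m$ Boolean constraints, each on at most $r$ variables and given by its truth table. Let ${\rm sat}(z)$ be the number of constraints satisfied by $z$, and let $\bar s$ be its mean. The function $2^r({\rm sat}-\bar s)$ is integral, has mean 0 and has at most $2^rm$ terms. For each term $a\chi_\ga$, take the equation $\ga\cdot z=b$ of weight $|a|$, with $b=0$ if $a>0$ and $b=1$ otherwise. The excess of this system is $2^r({\rm sat}-\bar s)$. Let $S_\Phi$ be an irreducible system obtained from it by the two rules.

\begin{theorem}
Some assignment satisfies at least $\bar s+2^{-r}\nu(S_\Phi)$ constraints of $\Phi$. For integers $\ell\ge2$ and $0\le k\le\nu(S_\Phi)+\ell$, we can decide in time $2^{O(\ell\log\ell)}(2^rm)^{O(1)}$ whether some assignment satisfies at least $\bar s+k2^{-r}$ constraints.
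\end{theorem}
\begin{proof}
The system $S_\Phi$ can be built in time $(2^rm)^{O(1)}$, and its maximum excess is $2^r(\max{\rm sat}-\bar s)$. Apply the lower bound of Section \ref{sec:bound} and Theorem \ref{thm:main}.
\end{proof}

In particular, for each fixed $r$, Max $r$-SAT is fixed-parameter tractable above the value $m(1-2^{-r})+2^{-r}\nu(S_\Phi)$, where each clause has $r$ distinct variables.

\begin{thebibliography}{99}

\bibitem{AGKSY} N. Alon, G. Gutin, E.J. Kim, S. Szeider and A. Yeo, Solving MAX-$r$-SAT above a tight lower bound. Algorithmica 61 (2011). arXiv:0907.4573.

\bibitem{CFG} R. Crowston, M. Fellows, G. Gutin, M. Jones, F. Rosamond, S. Thomass\'e and A. Yeo, Simultaneously satisfying linear equations over $\F$: MaxLin2 and Max-$r$-Lin2 parameterized above average. FSTTCS 2011. Numbering as in arXiv:1104.1135. Journal version, with E.J. Kim and I.Z. Ruzsa, in J. Comput. Syst. Sci. 80 (2014).

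\bibitem{CGJ} R. Crowston, G. Gutin and M. Jones, Note on Max Lin-2 above average. Inform. Process. Lett. 110 (2010), 451--454. arXiv:0911.5384.

\bibitem{CGJKR} R. Crowston, G. Gutin, M. Jones, E.J. Kim and I.Z. Ruzsa, Systems of linear equations over $\F$ and problems parameterized above average. SWAT 2010. arXiv:1002.0286.

\bibitem{CGJM} R. Crowston, G. Gutin, M. Jones and G. Muciaccia, Maximum balanced subgraph problem parameterized above lower bound. arXiv:1212.6848.

\bibitem{CJM} R. Crowston, M. Jones and M. Mnich, Max-Cut parameterized above the Edwards--Erd\H{o}s bound. Algorithmica 72 (2015). arXiv:1112.3506.

\bibitem{GKSY} G. Gutin, E.J. Kim, S. Szeider and A. Yeo, A probabilistic approach to problems parameterized above or below tight bounds. J. Comput. Syst. Sci. 77 (2011), 422--429.

\bibitem{HV} J. H{\aa}stad and S. Venkatesh, On the advantage over a random assignment. Random Structures Algorithms 25 (2004), 117--149.

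\bibitem{LPW} J. Lill, K. Petrova and S. Weber, Linear-time MaxCut in multigraphs parameterized above the Poljak--Turz\'{\i}k bound. arXiv:2407.01071.

\bibitem{MR} M. Mahajan and V. Raman, Parameterizing above guaranteed values: MaxSat and MaxCut. J. Algorithms 31 (1999), 335--354.

\bibitem{MRS} M. Mahajan, V. Raman and S. Sikdar, Parameterizing above or below guaranteed values. J. Comput. Syst. Sci. 75 (2009), 137--153.

\end{thebibliography}

\end{document}
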